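# Max-Term Full Information Estimation under Vanishing Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A full information estimator (FIE) can be made robust to bounded disturbances by adding the peaks of its process and measurement residuals to an averaged least-squares cost. This paper asks how fast the disturbances must vanish for this undiscounted estimator to converge, when it is not told that they vanish. We consider quadratic costs, a prior weight decreasing to zero, and no hard constraints. Detectable linear systems then fall into three classes. With an uncontrollable eigenvalue on the unit circle, the FIE can fail even if the disturbances stop. Otherwise it converges under all vanishing disturbances, unless the system has both a unit-circle eigenvalue and redundant sensors. In that case the decay rate $o(t^{-q/(2q+1)})$ is sufficient and $O(t^{-q/(2q+1)})$ is not, where $q$ is the size of the largest Jordan block on the unit circle. Merging the two peaks into one removes the third class. For three families of smooth, exponentially detectable nonlinear systems, we also prove convergence under small vanishing disturbances when the prior weight decays subexponentially.

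## I. Introduction

An FIE reconstructs the state of a system by fitting a trajectory to all past measurements. Rawlings and Ji [2] asked when it is robustly globally asymptotically stable (RGAS) under bounded disturbances. Hu, Xie and You [1] and Ji et al. [3] gave an answer by placing max-terms in the cost. The concrete cost of [1] adds the mean squared residual, the squared peak process residual and the squared peak measurement residual.

The resulting error bound involves the largest past disturbance, so it does not show that the error vanishes when the disturbances do. Convergence is obtained in [1] by constraining the estimated disturbances to decay, and it is listed as an open issue in [3]; see also [4, Remark 2]. Later work obtained convergence by changing the estimator: by a moving horizon [4], [5], by discounting [6], or by omitting the max-terms under a stabilizability condition [7]. Knüfer and Müller [6] attribute the difficulty with the original estimator to its mixture of sums and maxima and to its lack of discounting. For linear systems, the recent stability characterization in [8] concerns pure least squares. We know of no convergence criterion for the max-term FIE itself.

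This paper asks a quantitative question: *how fast* must the disturbances vanish? For detectable linear systems and the unconstrained quadratic cost, Theorem 1 gives a three-way classification with a sharp critical rate. It shows that an additional sensor can destroy convergence. An integrator with one sensor is estimated correctly under all vanishing disturbances. With two identical sensors, one bad measurement followed by process noise of size $O(t^{-1/3})$ can cause errors of fixed size at arbitrarily late times.

The exponent has a simple origin. A discrepancy between redundant sensors fixes the measurement peak forever. Afterwards, ignoring a drift that lasts $L$ steps costs only about $L/t$, through the mean. Following it costs about $L^{-2q}$, through the process peak. The two costs balance at $L=t^{1/(2q+1)}$. Corollary 1 shows that a single max-term avoids this effect. Theorem 2 gives convergence results for smooth nonlinear systems under small disturbances.

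The proofs use several known ideas. Viewing a minimax fit as a reweighted least-squares fit goes back to Lawson [9]. Exponential weights are standard in sensitivity and turnpike analysis [10], [11]. Parity relations come from fault detection [12], and our bump construction resembles those of nonparametric regression [13]. The particular difficulty here is that the least-squares weights depend on the data and can be of order $t$.

Section II defines the estimator, Section III contains the results and proofs, Section IV gives examples, and Section V concludes.

## II. Full Information Estimation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the supremum norm of a sequence, and $\sigma$ for the forward shift. The letter $c$ denotes positive constants that are independent of time and may change from line to line. Consider

$$x_{k+1}=f(x_k,w_k),\qquad y_k=h(x_k)+v_k, \tag{1}$$

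with $x_k\in\mathbb R^n$ and with $f,h$ continuously differentiable. Put $d_k=|w_k|+|v_k|$. The disturbances are *vanishing* if $d_k\to0$.

Given a prior estimate $\bar x_0$, the FIE at time $t$ minimizes

$$V_t=\kappa_t|\chi_0-\bar x_0|^2+\frac1{t+1}\sum_{k=0}^t\big(\lambda_w|\omega_k|^2+\lambda_v|\nu_k|^2\big)+\Phi(\omega,\nu) \tag{2}$$

subject to $\chi_{k+1}=f(\chi_k,\omega_k)$ and $y_k=h(\chi_k)+\nu_k$, with the convention $\omega_t=0$. Throughout, $\lambda_w,\lambda_v\in(0,1)$, and $\kappa_t>0$ is nonincreasing and tends to zero. The peak cost of [1] is

$$\Phi=(1-\lambda_w)\|\omega\|^2+(1-\lambda_v)\|\nu\|^2. \tag{3}$$

We also consider a single max-term, in the manner of [3]:

$$\Phi=(1-\lambda)\max_k\big(|\omega_k|^2+|\nu_k|^2\big),\qquad \lambda_w=\lambda_v=\lambda. \tag{4}$$

Weighting matrices on the residuals can be absorbed by rescaling $w$ and $y$. A minimizer exists by coercivity. For linear systems it is unique by strict convexity.

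Let $(\hat x,\hat w,\hat v)$ be a minimizer at time $t$. Let $J_t$ be its cost and $M_t$ the middle term of (2) at this minimizer. Set

$$a_t=\|\hat w\|,\qquad b_t=\|\hat v\|,\qquad e_k=\hat x_k-x_k\quad(0\le k\le t).$$

The dependence of $e_k$ on $t$ is suppressed, so $e_t$ always means the error of the estimate issued at time $t$.

**Definition 1.** The FIE *converges* for given initial data and disturbances if $e_t\to0$ for every choice of minimizers.

To prove convergence, it suffices to show that every sequence of times has a subsequence along which $e_t\to0$.

## III. Convergence of the FIE

We begin with three lemmas.

**Lemma 1 (Optimality conditions).** Let $A_k,G_k,C_k$ be the Jacobians $\partial_xf,\partial_wf,\partial_xh$ along a minimizer. There are weights $W_k,U_k\in[\min(\lambda_w,\lambda_v),\,t+1]$ and vectors $\eta_k$ with the following properties. Put

$$\alpha_k=W_k\hat w_k,\quad \beta_k=U_k\hat v_k,\quad \ell_k^v=U_k|\hat v_k|^2,\quad \ell_k=W_k|\hat w_k|^2+\ell_k^v .$$

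Then

$$\eta_k=A_k^\top\eta_{k+1}+C_k^\top\beta_k,\quad \alpha_k=G_k^\top\eta_{k+1},\quad \eta_{t+1}=0,\quad \eta_0=(t+1)\kappa_t(\hat x_0-\bar x_0). \tag{5}$$

Moreover, $(t+1)J_t=\langle\eta_0,\hat x_0-\bar x_0\rangle+\sum_k\ell_k$, and

$$\sum_k|\alpha_k|\le(t+1)a_t,\qquad \sum_k|\beta_k|\le(t+1)b_t. \tag{6}$$

For the cost (3), the reverse inequalities hold with additional factors $1-\lambda_w$ and $1-\lambda_v$ on the right, and

$$|\alpha_k|\le\sqrt{\ell_k}+\ell_k/a_t,\qquad |\beta_k|\le\sqrt{\ell^v_k}+\ell^v_k/b_t \tag{7}$$

whenever the respective denominator is positive. For the cost (4), both $|\alpha_k|$ and $|\beta_k|$ are at most $\sqrt{\ell_k}+2\ell_k/(a_t+b_t)$ if $a_t+b_t>0$.

*Proof.* As a function of $(\chi_0,\omega)$, the cost is a maximum of finitely many $C^1$ functions. At a minimizer, some convex combination of the active gradients therefore vanishes. Hence the minimizer is stationary for

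$$(t+1)\kappa_t|\chi_0-\bar x_0|^2+\sum_k\big(W_k|\omega_k|^2+U_k|\nu_k|^2\big),$$

where $W_k=\lambda_w+(1-\lambda_w)(t+1)\pi_k$ and $U_k=\lambda_v+(1-\lambda_v)(t+1)\pi_k'$. Here $\pi,\pi'$ are probability vectors supported where the respective maxima are attained, and $\pi=\pi'$ for (4).

The adjoint equations of this problem are (5). The formula for $J_t$, the bounds (6) and their reverses follow by summation. For (7), if $\pi_k=0$ then $W_k\le1$, so $|\alpha_k|\le\sqrt{\ell_k}$. Otherwise $|\hat w_k|=a_t$, so $|\alpha_k|\le\ell_k/a_t$. The remaining bounds follow in the same way. ∎

In particular, $|\eta_0|\le(t+1)\sqrt{\kappa_tJ_t}$. With $H_k=\langle\eta_k,e_k\rangle$ and $H_{t+1}=0$, equation (5) gives

$$\ell_k=H_{k+1}-H_k+\langle\alpha_k,w_k\rangle+\langle\beta_k,v_k\rangle-\langle\eta_{k+1},R_k\rangle-\langle\beta_k,R_k'\rangle. \tag{8}$$

The remainders $R_k=e_{k+1}-A_ke_k-G_k(\hat w_k-w_k)$ and $R_k'=v_k-\hat v_k-C_ke_k$ are zero for linear systems.

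On a window $s\le k\le t$, which is $[0,t]$ unless stated otherwise, define

$$(\mathcal Su)_k=\sum_{j=s}^t\rho^{|k-j|}u_j,\qquad \|u\|_\mu^2=\sum_{k=s}^t\mu^{t-k}|u_k|^2,$$

where $0<\rho<1$ and $\sqrt\rho\le\mu\le1$. Since $\mu^{t-k}\le\mu^{t-j}\rho^{-|k-j|/2}$, every $u\ge0$ satisfies

$$\sum_k\mu^{t-k}(\mathcal Su)_k\le c\sum_k\mu^{t-k}u_k,\qquad \|\mathcal Su\|_\mu\le c\|u\|_\mu. \tag{9}$$

The second inequality uses Cauchy–Schwarz, and $c$ depends only on $\rho$. Also, if $H_{t+1}=0$, then

$$\sum_{k=s}^t\mu^{t-k}(H_{k+1}-H_k)=-\mu^{t-s}H_s-(1-\mu)\sum_{k=s+1}^t\mu^{t-k}H_k. \tag{10}$$

The next lemma explains how an undiscounted estimator can forget. It is stated for abstract sequences because it will be applied in several ways.

**Lemma 2 (Forgetting).** Given $K\ge1$ and $\rho\in(0,1)$, there are $\delta\in(0,1)$ and $c>0$ with the following property. Let $\ell,g,r,d$ be nonnegative sequences on $[s,t]$, and let $H$ be a real sequence with $H_{t+1}=0$. Let $m>0$ and $B\ge m+g_s$. Suppose that, on this window,

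- (H1) $\ell_k\le H_{k+1}-H_k+g_k(d_k+\delta r_k)$ and $|H_k|\le g_kr_k$;
- (H2) $r_k\le K\,\mathcal S(\sqrt\ell+d)_k+B\rho^{k-s}$;
- (H3) $g_k\le K\,\mathcal S(\sqrt\ell+\ell/m)_k+B\rho^{k-s}$;
- (H4) $r_k\le Km$ and $d_k\le\delta m$.

Then $r_t\le c\max_{s\le k\le t}d_k+c(1-\delta)^{(t-s)/2}B$.

*Proof.* Take $\delta\le1-\sqrt\rho$ and put

$$\mu=1-\delta,\quad E=\sum_k\mu^{t-k}\ell_k,\quad u=d+2\delta r,\quad D=\|d\|_\mu+\mu^{(t-s)/2}B.$$

By (H1), (H4) and (10),

$$E\le KD^2+\sum_k\mu^{t-k}g_ku_k .$$

By (H4), $u_k\le(1+2K)\delta m$. Thus (H3) and (9) bound the last sum by $c\sqrt E\,\|u\|_\mu+c\delta E+cD^2$. By (H2) and (9), $\|r\|_\mu\le c(\sqrt E+D)$. Altogether,

$$E\le c\delta E+c\sqrt E\,D+cD^2,$$

with $c$ independent of $\delta$. Fix $\delta$ so that $c\delta\le1/2$. Then $E\le cD^2$, and so $r_t\le\|r\|_\mu\le cD$. Finally, $\|d\|_\mu\le\delta^{-1/2}\max_k d_k$. ∎

Unless stated otherwise, Lemma 2 is applied to the sequences $\ell,H,d$ defined earlier, together with

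$$g_k=|\eta_k|+|\eta_{k+1}|+|\alpha_k|+|\beta_k|,\qquad r_k=|e_k|+|\hat w_k|+d_k. \tag{11}$$

**Lemma 3 (Interpolation).** Let $\bar A$ have all its eigenvalues on the unit circle, with Jordan blocks of size at most $q$. If $\xi_{k+1}=\bar A\xi_k+u_k$ on a window of $L$ consecutive times, then on that window

$$\max_k|\xi_k|^2\le c\Big(\frac1L\sum_k|\xi_k|^2+L^{2q}\|u\|^2\Big),$$

where $c$ depends only on $\bar A$ and $q$.

*Proof.* Since $|\bar A^k|\le c(k+1)^{q-1}$, the forced response is at most $cL^q\|u\|$. It therefore suffices to treat the free response. Each of its Jordan coordinates has the form $z^kp(k/L)$, with $|z|=1$ and $\deg p<q$.

The averages $L^{-1}\sum_{k=0}^{L-1}|p(k/L)|^2$ converge to $\int_0^1|p|^2$, uniformly on bounded sets of such polynomials. By equivalence of norms, they dominate a fixed multiple of $\max_{[0,1]}|p|^2$ for large $L$. For bounded $L$ the claim is immediate. ∎

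We now turn to linear systems.

**Assumption 1.** $f(x,w)=Ax+Gw$, $h(x)=Cx$, and $(A,C)$ is detectable.

Let $q$ be the size of the largest Jordan block of $A$ with an eigenvalue on the unit circle, and let $q=0$ if there is none. Let $P$ be the spectral projection associated with the other eigenvalues, and write $\xi^c=(I-P)\xi$.

**Definition 2.** The system is *controllable on the unit circle* if $[zI-A,\ G]$ has full row rank whenever $|z|=1$. Its sensors are *redundant* if $T(z)=C(zI-A)^{-1}G$ does not have full row rank as a rational matrix.

The first condition is familiar from the Riccati equation [14]. The second holds, for example, whenever $y$ has more components than $w$.

**Lemma 4 (Boundedness).** Under Assumption 1 there is $\rho<1$ such that every solution of $\xi_{k+1}=A\xi_k+Gu_k$ satisfies

$$|\xi_k|\le c\rho^k|\xi_0|+c\,\mathcal S(|u|+|C\xi|)_k. \tag{12}$$

For either cost and bounded disturbances, $J_t$, $a_t$, $b_t$ and $\max_k|e_k|$ are bounded in $t$. Moreover,

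$$|e_t|\le c(\rho^t+\sqrt{\kappa_t})|x_0-\bar x_0|+c\|d\|,$$

so the FIE is RGAS in the sense of [1].

*Proof.* A stabilizing output injection gives (12). Comparison with the true trajectory gives

$$a_t+b_t\le c\sqrt{J_t}\le c\big(\sqrt{\kappa_t}|x_0-\bar x_0|+\|d\|\big).$$

The orthogonal projection of $\hat x_0-\bar x_0$ onto the unobservable subspace is zero, because that component affects only the prior term. For $t\ge n$, the component of $e_0$ orthogonal to this subspace is bounded by $c(a_t+b_t+\|d\|)$. For $t<n$, the prior term bounds $e_0$ directly. Hence $|e_0|\le c(|x_0-\bar x_0|+\|d\|)$. Now apply (12) to $e$, with $u=\hat w-w$ and $Ce=v-\hat v$. ∎

Let $\psi$ be the minimal polynomial of $A$. Then $X(z)=\psi(z)(zI-A)^{-1}G$ is a polynomial matrix, and for any sequence $u$,

$$\big(X(\sigma)u,\ \psi(\sigma)u\big)\ \text{ is a state and input trajectory of }(A,G). \tag{13}$$

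**Lemma 5 (Balance of the peaks).** Suppose that Assumption 1 holds, the disturbances vanish, and the cost is (3). Along any sequence of times tending to infinity, $b_t\to0$ implies $J_t\to0$. If the sensors are not redundant, $a_t\to0$ also implies $J_t\to0$.

*Proof.* Let $(\chi,\omega,\nu)$ be feasible. Summing the linear identity (8), with $\chi$ in place of $x$, gives

$$(t+1)J_t=\langle\eta_0,\chi_0-\bar x_0\rangle+\sum_k\big(\langle\alpha_k,\omega_k\rangle+\langle\beta_k,\nu_k\rangle\big).$$

By (6),

$$J_t\le\sqrt{\kappa_tJ_t}\,|\chi_0-\bar x_0|+a_t\|\omega\|+b_t\|\nu\|. \tag{14}$$

For any finitely supported $u$ on $\mathbb Z$, (13) shows that

$$\chi=x+X(\sigma)u,\qquad\omega=w+\psi(\sigma)u,\qquad\nu=v-CX(\sigma)u$$

is feasible for every $t$ and has bounded residuals.

If a polynomial matrix $Q$ has full row rank, the sequences $Q(\sigma)u$ are dense, in the supremum norm, among sequences tending to zero. Indeed, let $\gamma\in\ell^1(\mathbb Z)$ annihilate all of them. Then $\big(\sum_k\gamma_kz^k\big)^\top Q(z)=0$ on the unit circle. The continuous function $\sum_k\gamma_kz^k$ thus vanishes off a finite set, so $\gamma=0$. Density follows from the Hahn–Banach theorem.

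Taking $Q=\psi I$, we can make $\|\omega\|$ arbitrarily small, and (14) gives the first claim. Taking $Q=CX=\psi T$, we can make $\|\nu\|$ arbitrarily small, which gives the second. ∎

We can now state the main result.

**Theorem 1 (Convergence of the FIE).** Let Assumption 1 hold, and let the cost be (2)–(3).

(a) If the system is not controllable on the unit circle, there are finitely supported disturbances for which the FIE does not converge.

(b) Suppose that the system is controllable on the unit circle, and that $q=0$ or the sensors are not redundant. Then the FIE converges for all $x_0,\bar x_0$ and all vanishing disturbances.

(c) Suppose that the system is controllable on the unit circle, $q\ge1$, and the sensors are redundant. Then the FIE converges for all $x_0,\bar x_0$ whenever

$$|w_t|+|v_t|=o\big(t^{-q/(2q+1)}\big).$$

However, there are a finitely supported $v$ and a process disturbance $w_t=O(t^{-q/(2q+1)})$ for which it does not converge.

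The counterexamples in (a) and (c) have $x_0=\bar x_0=0$.

*Proof.* **(a) Failure under finitely supported disturbances.** Let $\mathcal R$ be the reachable subspace, and let $\Pi$ be the quotient map modulo $\mathcal R+\operatorname{im}P$. Then $\Pi G=0$ and $\Pi A=\bar A\Pi$, where $\bar A$ has its spectrum on the unit circle. By detectability, $\Pi$ annihilates the unobservable subspace.

The map induced by $A$ on $\mathbb C^n/\mathcal R$ has an eigenvalue $z$ with $|z|=1$. Lift an eigenvector to $\zeta\in\mathbb C^n$. Then $\Pi\zeta\ne0$ and $(zI-A)\zeta\in\mathcal R$. By the Hautus test, $\mathcal R=(zI-A)\mathcal R+\operatorname{im}G$. We may therefore adjust $\zeta$ within its class so that $(zI-A)\zeta=G\bar u$ for some $\bar u$. The real or imaginary part of $z^k(\zeta,\bar u)$ is a bounded trajectory whose initial state has a nonzero image $\bar\xi$ under $\Pi$.

Let $\Phi_N$ be the infimum of $\Phi(u,C\xi)$ over trajectories $\xi_{k+1}=A\xi_k+Gu_k$ on $[0,N]$ with $\Pi\xi_0=\bar\xi$. These numbers increase to a finite limit $\Phi_\infty$. Choose near-minimizers with $\xi_0$ orthogonal to the unobservable subspace. Their initial states and inputs are bounded for $N\ge n$. A diagonal subsequence gives an infinite trajectory $(\xi^*,u^*)$ with

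$$\Pi\xi_0^*=\bar\xi,\qquad\Phi(u^*,C\xi^*)=\Phi_\infty .$$

We have $\Phi_\infty>0$, since otherwise $\xi_0^*$ would be unobservable.

Take $(w_k,v_k)=(u_k^*,-C\xi_k^*)$ for $k\le N$, and zero afterwards. For $0<\tau\le1/2$, consider the feasible trajectory $\chi=x-\tau\xi^*$. Its residuals equal $(u^*,-C\xi^*)$ multiplied by $1-\tau$ up to time $N$, and by $-\tau$ afterwards. Hence

$$\limsup_t J_t\le(1-\tau)^2\Phi_\infty+c\tau^2,$$

with $c$ independent of $N$ and $\tau$. Choose $\tau$ so that the right side is below $\Phi_\infty$. Then choose $N$ so that it is below $\Phi_N$.

We claim that $\liminf M_t>0$. Suppose that $M_t\to0$ along a subsequence. By (12) and (9) with $\mu=1$, we have $(t+1)^{-1}\sum_k|e_k|^2\to0$. Lemma 3, applied to the free trajectory $\Pi e$, gives $\Pi e_0\to0$. On $[0,N]$, the trajectory $\xi^*+e$ has input $\hat w$ and output $-\hat v$, and $\Pi(\xi^*_0+e_0)\to\bar\xi$. A correction of its initial state that tends to zero makes it admissible in the definition of $\Phi_N$. Thus $\liminf J_t\ge\Phi_N$ along the subsequence, which is a contradiction.

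Since $J_t\ge M_t$, Lemma 5 now gives $\liminf b_t>0$. Suppose that $e_t\to0$. Extend the minimizer at time $t$ by one step with zero process residual, as in the standard least-squares argument (see, e.g., [8]). For large $t$, the new measurement residual is $-CAe_t$, which does not raise the peak. Therefore

$$J_{t+1}\le J_t-\frac{M_t-|CAe_t|^2}{t+2}.$$

The harmonic series diverges, so this contradicts $J_t\ge0$.

**(b) Convergence under vanishing disturbances.** For now, assume only controllability on the unit circle and $d_k\to0$. Choose $F$ so that $A+GF$ has no eigenvalue on the unit circle. By (5),

$$\eta_k=(A+GF)^\top\eta_{k+1}-F^\top\alpha_k+C^\top\beta_k .$$

Solve the stable component backward from $\eta_{t+1}=0$ and the unstable component forward from $\eta_0$. After increasing $\rho<1$ if necessary, this yields

$$|\eta_k|\le c\rho^k|\eta_0|+c\,\mathcal S(|\alpha|+|\beta|)_k. \tag{15}$$

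In particular, $\eta_k,\alpha_k,\beta_k$ and $\ell_k$ are all $O(t)$, uniformly in $k$. Pass to a subsequence with $a_t\to a$ and $b_t\to b$. By Lemma 5, there are only three cases.

*Case 1: $a=b=0$.* Then (12) gives $e_t\to0$.

*Case 2: $a>0$ and $b>0$.* Apply Lemma 2 with $s=\lceil t/2\rceil$ and $m=\min(a,b)/2$. Condition (H1) follows from (8), condition (H2) from (12), and condition (H3) from (7) and (15). The terms with index below $s$ are absorbed in $B=O(t)$. Condition (H4) holds for a fixed $K$ and all large $t$, by Lemma 4 and $d_k\to0$. Hence $e_t\to0$.

*Case 3: $a=0<b$.* By Lemma 5, the sensors are redundant. We show that $e_t\to0$ provided there are times $s=s_t\ge t/2$ with

$$\frac{t-s}{\ln t}\to\infty,\qquad \max_{s\le k\le t}|e_k^c|\to0. \tag{16}$$

Put $\eta^h=P^\top\eta$ and $H_k^h=\langle\eta_k^h,e_k\rangle$. Then $\eta_k^h=A^\top\eta^h_{k+1}+P^\top C^\top\beta_k$. The argument for (15) now needs no feedback, and gives

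$$|\eta_k^h|\le c\rho^k|\eta_0|+c\,\mathcal S(|\beta|)_k .$$

Since $CPe_k=v_k-\hat v_k-Ce_k^c$, we also have

$$\ell_k^v=H^h_{k+1}-H^h_k+\langle\beta_k,v_k-Ce_k^c\rangle-\langle\eta^h_{k+1},G(\hat w_k-w_k)\rangle .$$

Apply Lemma 2 to $\ell^v$ and $H^h$, with $m=b/2$, $B=O(t)$,

$$g_k=|\eta_k^h|+|\eta_{k+1}^h|+|\beta_k|,\qquad r_k=|e_k|,$$

and with $c(d_k+|\hat w_k|+|e_k^c|)$ in place of $d_k$. This last sequence tends to zero uniformly on $[s,t]$. The hypotheses follow from the last two estimates, (7), (12) and Lemma 4. Hence $e_t\to0$.

If $q=0$, then $e^c=0$ and (16) holds with $s=\lceil t/2\rceil$. This proves (b).

**(c) Sufficiency of the rate.** Only Case 3 remains. Put

$$\epsilon=t^{-1}+\sup_{k\ge t/2}d_k=o\big(t^{-q/(2q+1)}\big),\qquad\mu=1-\theta/\sqrt t,$$

where $\theta>0$ is to be fixed. Let $E=\sum_{k=0}^t\mu^{t-k}\ell_k$. Any polynomial in $t$ multiplied by $\mu^{t/2}$ is $O(\epsilon^2)$, so the initial terms and the disturbances before time $t/2$ are negligible.

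We have $|\alpha_k|^2+|\beta_k|^2\le(t+1)\ell_k$. Thus (9), (12) and (15) give

$$\|e\|_\mu^2+t^{-1}\|\eta\|_\mu^2\le cE+c_\theta\sqrt t\,\epsilon^2, \tag{17}$$

where $c$ does not depend on $\theta$. Consequently, for a sufficiently small fixed $\theta$,

$$(1-\mu)\sum_k\mu^{t-k}|H_k|\le\frac\theta2\big(\|e\|_\mu^2+t^{-1}\|\eta\|_\mu^2\big)\le\frac E4+c\sqrt t\,\epsilon^2 .$$

Summing (8) by means of (10) yields

$$\frac34E\le c\sqrt t\,\epsilon^2+\epsilon\sum_{k\ge t/2}\mu^{t-k}\big(|\alpha_k|+|\beta_k|\big).$$

For large $t$ we have $b_t\ge8\epsilon$, so (7) gives $\epsilon|\beta_k|\le\ell_k/4+2\epsilon^2$. After passing to a further subsequence, one of the following two alternatives holds throughout.

If $a_t\ge8\epsilon$, the same bound holds for $\alpha_k$. Then $E\le c\sqrt t\,\epsilon^2\to0$, because $q/(2q+1)\ge1/3$. By (17), $e_t\to0$.

If $a_t<8\epsilon$, then (6) gives $\epsilon\sum_k|\alpha_k|\le8(t+1)\epsilon^2$. Hence $\|e\|_\mu^2\le ct\epsilon^2$. Let $L=\lceil t^{1/(2q+1)}\rceil$. For large $t$, on the last $L$ times we have $\mu^{t-k}\ge1/2$ and $|\hat w_k-w_k|\le9\epsilon$. Lemma 3 gives

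$$\max_{t-L<k\le t}|e_k^c|^2\le c\Big(\frac tL+L^{2q}\Big)\epsilon^2\le c\,t^{2q/(2q+1)}\epsilon^2\to0 .$$

This is (16), so again $e_t\to0$.

**Sharpness of the rate in (c).** By redundancy, there is a nonzero real polynomial vector $\gamma(z)=\sum_{k=0}^N\gamma_kz^k$ with $\gamma(z)^\top T(z)=0$. We may take it divisible by $\psi$. Every trajectory of $(A,G)$ then satisfies the parity relation

$$\sum_{k=0}^N\gamma_k^\top C\chi_k=0 .$$

Indeed, the free response contributes zero because $\psi(A)=0$. The coefficient of $\omega_j$ is the coefficient of $z^j$ in the expansion of $\gamma^\top T$ at infinity, which is also zero.

Set $v_k=\gamma_k/|\gamma_k|$ where $\gamma_k\ne0$, and $v_k=0$ at all other times. Every feasible $\nu$ satisfies $\sum_k\gamma_k^\top\nu_k=\sum_k|\gamma_k|$. Therefore

$$b_t\ge1\qquad(t\ge N). \tag{18}$$

Let $z_0$ be a unit-circle eigenvalue with a Jordan block of size $q$, so that $(z-z_0)^q$ divides $\psi$. The polynomial matrix $R(z)=\psi(z)(zI-A)^{-1}$ has $R(z_0)\ne0$, because $R(z_0)$ is a monic polynomial in $A$ of degree $\deg\psi-1$. Also $R(z_0)(z_0I-A)=0$. Controllability on the unit circle therefore gives $X(z_0)=R(z_0)G\ne0$. Choose a complex vector $\zeta$ with $\xi=\operatorname{Re}X(z_0)\zeta\ne0$. Since $X(z_0)\zeta$ is an eigenvector for $z_0$, we have $\xi=\xi^c$.

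Let $\varphi$ be a smooth real function supported in $[-1,1]$, with $\varphi(0)=1$. For $\vartheta\in(0,1)$ put $t_i=2^i$ and $L_i=\vartheta t_i^{1/(2q+1)}$. Define

$$u_k=\operatorname{Re}\sum_{i\ge i_0}z_0^{k-t_i}\varphi\Big(\frac{k-t_i}{L_i}\Big)\zeta,\qquad x=X(\sigma)u,\qquad w=\psi(\sigma)u .$$

Take $i_0$ so large that the bursts of $x$ and $w$ are disjoint and begin after time $N$. By (13), this is a trajectory with $x_0=0$. Scale $\zeta$, independently of $\vartheta$, so that $\|Cx\|\le1$.

We have $x_{t_i}\to\xi$. The factor $(\sigma-z_0)^q$ of $\psi(\sigma)$ takes $q$ differences of $\varphi$, so $|w_k|\le cL_i^{-q}$ during burst $i$. Thus $w_k=O(k^{-q/(2q+1)})$.

Let $t=t_i$ with $i$ large. The constants below do not depend on $\vartheta$. The data satisfy $\|y\|\le1$ and $\sum_{k\le t}|y_k|^2\le cL_i$. The zero trajectory is feasible and costs at most $1-\lambda_v+cL_i/t$. In view of (18),

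$$a_t^2\le cL_i/t,\qquad\sum_k\big(|\hat w_k|^2+|\hat v_k|^2\big)\le cL_i .$$

Apply (12) to $\hat x$, using $C\hat x=y-\hat v$ and the boundedness of $\hat x_0$. This gives $\sum_k|\hat x_k|^2\le cL_i$. Lemma 3, on the last $L=\lceil t^{1/(2q+1)}\rceil$ times, now yields

$$|\hat x_t^c|^2\le c\Big(\frac{L_i}L+\frac{L^{2q}L_i}t\Big)\le c\vartheta .$$

Choose $\vartheta$ with $c\vartheta\le|\xi|^2/4$. Then $\liminf_i|e_{t_i}^c|\ge|\xi|/2$, so the FIE does not converge. ∎

**Remark 1.** The disturbance constructed in (c) has finite energy, since $\sum_k|w_k|^2\le c\sum_iL_i^{1-2q}<\infty$. With $\bar x_0=0$ the FIE is homogeneous in the data. Both counterexamples can therefore be scaled until any given positive constant bounds on the residuals are inactive.

**Remark 2.** The convergence proof of [1, Theorem 1] uses one time after which the estimated disturbances of *all* horizons are small. A known decaying envelope provides such a time. Merely requiring each estimated sequence to tend to zero does not, since this is no restriction on a finite horizon. Theorem 1 shows that the distinction matters even for linear systems.

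The critical rate arises because one peak can stay positive while the other tends to zero. A single max-term prevents this.

**Corollary 1.** Let Assumption 1 hold, and let the cost be (2), (4). The FIE converges for all $x_0,\bar x_0$ and all vanishing disturbances if and only if the system is controllable on the unit circle.

*Proof.* For sufficiency, pass to a subsequence with $a_t\to a$ and $b_t\to b$. If $a+b=0$, use Case 1. Otherwise the last assertion of Lemma 1 allows the argument of Case 2, with $m=(a+b)/4$.

For necessity, repeat part (a) with $\Phi$ given by (4). Lemma 5 is not needed. The bound $\liminf M_t>0$ already keeps the joint peak away from zero, so the final extension does not raise it. ∎

Lemma 2 tolerates small linearization errors, which leads to a nonlinear result. We use a form of exponential incremental input/output-to-state stability.

**Assumption 2.** The derivatives of $f$ and $h$ are bounded and uniformly continuous, and $\ln\kappa_t=o(t)$. There are $K_0$ and $\rho<1$ such that any two solutions of (1) satisfy

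$$|x_k-x_k'|\le K_0\rho^k|x_0-x_0'|+K_0\sum_{j\le k}\rho^{k-j}\big(|w_j-w_j'|+|h(x_j)-h(x_j')|\big).$$

Call (1) *uniformly stabilizable* if, along every solution, there are matrices $F_k$ such that $|F_k|\le K_0$ and

$$\big|(A_{j-1}+G_{j-1}F_{j-1})\cdots(A_k+G_kF_k)\big|\le K_0\rho^{j-k}\qquad(j>k),$$

after enlarging $K_0$ and $\rho<1$ if needed. Call it *contracting* if $F_k=0$ works. Under Assumption 2, systems with additive process noise are uniformly stabilizable, with $F_k=-A_k$.

**Theorem 2 (Nonlinear systems).** Let Assumption 2 hold, together with one of the following conditions:

- (i) the cost is (2)–(3) and the system is contracting;
- (ii) the cost is (2)–(3), $f(x,w)=f_0(x)+w$, and $\partial_xh\,\partial_xh^\top$ is uniformly positive definite;
- (iii) the cost is (2), (4) and the system is uniformly stabilizable.

Then there is $\bar d>0$ such that the FIE converges for all $x_0,\bar x_0$ and all vanishing disturbances with $\|d\|\le\bar d$.

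*Proof.* In this proof, $c$ depends only on the system and on $\lambda_w,\lambda_v$. Comparison with the true trajectory gives $J_t\le2\bar d^2+o(1)$. Hence

$$|e_0|\le|x_0-\bar x_0|+\sqrt{J_t/\kappa_t}\le\exp(o(t)).$$

Pass to a subsequence with $a_t+b_t\to m\le c\bar d$, and let $s=\lceil t/2\rceil$. By Assumption 2, the sequence $r$ in (11) satisfies $r_k\le cm+o(1)$ uniformly on $[s,t]$. If $m=0$, we are done.

Let $m>0$. Assumption 2 gives (H2) with $B=\exp(o(t))$. To verify (H3), note that with a stabilizing feedback, (5) yields

$$|\eta_k|\le c\sum_{j\ge k}\rho^{j-k}\big(|F_j^\top\alpha_j|+|\beta_j|\big). \tag{19}$$

Under (iii), condition (H3) follows from (19) and the last assertion of Lemma 1.

Under (i), take $F=0$ in (19). Then $g\le c\,\mathcal S(|\beta|)$, and in particular $\sum_k|\alpha_k|\le c\sum_k|\beta_k|$. By (6) and its reverse, $a_t\le cb_t$. So $b_t\ge m/c$ for large $t$, and (7) gives (H3).

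Under (ii), equation (5) gives $\eta_{k+1}=\alpha_k$ and $|\beta_k|\le c(|\eta_k|+|\eta_{k+1}|)$. Summing and using $|\eta_0|=o(t)$, we obtain $b_t\le ca_t+o(1)$. So $a_t\ge m/c$ for large $t$. Since $g_k\le c(|\alpha_{k-1}|+|\alpha_k|)$ for $k\ge1$, inequality (7) gives (H3).

Thus (H2), (H3) and $r_k\le Km$ hold for large $t$, with $K$ independent of $\bar d$, the disturbances and the initial data. Let $\delta$ be given by Lemma 2 for this $K$. On $[s,t]$ we have $r_k\le c\bar d$. By uniform continuity of the derivatives, we can fix $\bar d$ so small that $|R_k|,|R_k'|\le\delta r_k$ there. Then (8) gives (H1).

Finally, $d_k\le\delta m$ on $[s,t]$ for large $t$, so (H4) holds. Lemma 2 gives $e_t\to0$. ∎

## IV. Examples

**An additional sensor.** Use the cost (2)–(3). The integrator $x_{k+1}=x_k+w_k$ with one sensor $y_k=x_k+v_k$ belongs to class (b). With two such sensors it belongs to class (c), and the critical rate is $t^{-1/3}$.

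A double integrator with an acceleration disturbance and a position sensor also belongs to class (b). Adding a velocity sensor moves it to class (c), with critical rate $t^{-2/5}$. By Corollary 1, the cost (4) gives convergence under all vanishing disturbances for all four systems.

**The cubic sensor of [1].** The system $x_{k+1}=0.9x_k+w_k$, $y_k=x_k^3+v_k$ does not satisfy Assumption 2. Nevertheless, the FIE (2)–(3) converges under all vanishing disturbances, whatever their size.

Indeed, $x_k\to0$ and $y_k\to0$, and $\hat x_k^3=y_k-\hat v_k$ is uniformly bounded. Along a subsequence with $b_t\to0$, this identity gives $\hat x_t\to0$ directly.

Along a subsequence with $b_t\to b>0$, put $H_k=\eta_k\hat x_k$. By (5), $|\eta|\le c\,\mathcal S(|\beta|)$ with $\rho=0.9$, and

$$H_{k+1}-H_k=W_k\hat w_k^2+3U_k\hat v_k^2-3\beta_ky_k\ge\ell_k-3|\beta_k||y_k| .$$

The state equation gives $|\hat x_k|\le c\rho^k+c\,\mathcal S(\sqrt\ell)_k$. Apply Lemma 2 with $s=\lceil t/2\rceil$, $r_k=|\hat x_k|$, $g_k=|\eta_k|+|\beta_k|$, $m=b/2$ and $B=O(t)$, and with $3|y_k|$ in place of $d_k$. Again $\hat x_t\to0$.

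**Smallness cannot be dropped from Theorem 2(ii) or (iii).** Let $f_0$ be smooth, equal to $0$ on $(-\infty,0.4]$ and equal to $1$ on $[0.6,\infty)$. Consider

$$x_{k+1}=f_0(x_k)+w_k,\qquad y_k=0.1x_k+v_k,$$

with $\lambda_w=\lambda_v=1/2$ and $\kappa_t=1/(t+1)$. Assumption 2 holds, as do the conditions on the system in (ii) and (iii). Let $x_0=\bar x_0=0$, and let the only nonzero disturbance be $v_1=0.3$. The true state is identically zero.

For either cost, the trajectory $\chi\equiv1$ costs $0.025+o(1)$. A trajectory with $\chi_1\le0.6$ costs at least $0.0288$, and one with $\|\omega\|>0.4$ costs at least $0.08$. For large $t$, every minimizer therefore has $\hat x_1>0.6$ and $\|\hat w\|\le0.4$. It follows that $\hat x_k\ge0.6$ for all $k\ge1$, so the error never decays.

## V. Conclusions

For detectable linear systems, convergence of the unconstrained quadratic max-term FIE is determined by controllability on the unit circle, sensor redundancy, and the largest unit-circle Jordan block. Discounting is not necessary for convergence. Separate process and measurement peaks, however, can impose the sharp decay requirement $o(t^{-q/(2q+1)})$, which a single peak avoids. The same mechanism gives convergence under small disturbances for the nonlinear systems of Theorem 2.

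We have not determined whether the rate assumption in Theorem 1(c) can be imposed on the process disturbance alone. Critical rates for nonquadratic costs and for nonlinear systems with redundant sensors also remain open.
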